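\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\alg}{{\normalfont\texttt{TOFU}}}
\allowdisplaybreaks

\begin{document}
\title{On a Short Regret Analysis of\\ Low-rank Tensor Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The regret guarantee of the \alg{} algorithm of Shi, Shen and Sidiropoulos for low-rank tensor bandits rests on a block-by-block perturbation analysis and on a chain of results imported from matrix, spectral and linear bandits. This work gives a self-contained proof of under a page, for the same algorithm, parameters and assumptions. The main step is a rescaling. Stretching the complement of the estimated subspace costs a factor of at most $\sqrt2$ per mode, and this controls all the blocks at once. The bandit part then needs one Gaussian integral and one determinant. The only results quoted are the inequalities of Ville and Hadamard, and the resulting bound has explicit constants.
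\end{abstract}

\section{Introduction}
In linear bandits \cite{dani,abbasi}, a learner repeatedly selects a feature vector and observes a noisy linear reward. When a decision combines several factors, such as a product, a channel and a time slot in recommendation, features and parameters are more naturally tensors. Ignoring this structure is costly: for an order-$N$ tensor with modes of length $d$, vectorization gives a regret of $\tilde O(d^N\sqrt T)$ over $T$ steps.

Shi, Shen and Sidiropoulos \cite{shi} showed that a small multi-linear rank $r$ removes most of this cost. Their algorithm \alg{} estimates one subspace per mode and then runs LowOFUL \cite{jun} in rotated coordinates. Their main theorem \cite[Theorem~1]{shi} turns any estimation guarantee into a regret bound, with leading term $\tilde O(d^2r^{N-2}\sqrt T)$ under standard regression rates. Its proof cuts the rotated tensor into $2^N$ blocks, bounds them separately, and invokes the LowOFUL regret bound, which in turn depends on \cite{valko,abbasi}.

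This work proves that theorem directly. The contributions are as follows; see also Table~\ref{tbl:summary}.

$\bullet$ The block decomposition is eliminated. The required norm constraint, including its constant $2^{N/2}$, is read off from the norm of a single rescaled tensor.

$\bullet$ No bandit result is imported. Hadamard's inequality replaces an extremal problem over action sequences, and a weighted average of two elementary bounds replaces the separate treatment of steps with large and small uncertainty. The confidence set is validated by a known likelihood-mixing argument \cite{flynn,kirschner}, which is given in full. Appendix~\ref{sec:related} records the origin of each ingredient.

$\bullet$ The bound is explicit and holds for every horizon. It also exposes a lower-order term, which is shown to be necessary.

\begin{table}[t]
\caption{Comparison of the Complete Proofs}
\label{tbl:summary}
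\centering
\begin{tabular}{p{0.2\linewidth}|p{0.38\linewidth}|p{0.25\linewidth}}
\hline
\textbf{Step} & \textbf{Existing route} & \textbf{This work}\\
\hline
Norm constraint & Subspace lemma, block lemma, sum over blocks \cite{shi} & One rescaling (Lemma~\ref{lem:stretch})\\
\hline
Confidence set & Self-normalized inequality and bias estimate \cite{abbasi,valko} & One integral, as in \cite{flynn,kirschner} (Lemma~\ref{lem:mix})\\
\hline
Determinant bound & Maximizing action sequences are axis-aligned \cite{valko,kocak} & Hadamard's inequality, Eqn.~\eqref{eqn:hadamard}\\
\hline
Summing the regret & Truncated potential lemma \cite{abbasi}, with a count lemma to separate the parameter norm \cite{gales} & One weighted average, Eqn.~\eqref{eqn:average}\\
\hline
\end{tabular}
\end{table}

\section{Problem Formulation}
\subsection{Preliminaries on Tensors}
\noindent\textbf{Tensor operations.} Tensors carry the entrywise inner product and the Frobenius norm $\|\cdot\|_F$. A mode-$n$ fiber of $\Yc$ is a vector obtained by fixing every index except the $n$-th, and these fibers form the columns of the matrix $\Mc_n(\Yc)$. The product $\Yc\times_n B$ applies the matrix $B$ to each such fiber. Hence
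\begin{equation}\label{eqn:mode}
\|\Yc\times_n B\|_F\le\|B\|_2\|\Yc\|_F,
\end{equation}
and $\times_n B$ preserves inner products if $B^\top B=I$. Products along different modes commute, and $(\Yc\times_n A)\times_n B=\Yc\times_n(BA)$. One product along every mode is written $\Yc\times_{n\in[N]}B_n$.

\noindent\textbf{Additional notations.} The Euclidean and spectral norms are both written $\|\cdot\|_2$, and $\|\bz\|_V^2:=\bz^\top V\bz$. As in \cite{shi}, the order $N\ge3$ is a constant and $\tilde O(\cdot)$ hides logarithmic factors.

\subsection{Tensor Bandits}
An unknown order-$N$ tensor $\Xc\in\Rb^{d\times\cdots\times d}$ satisfies $\|\Xc\|_F\le C$. At step $t\in[T]$, the learner picks $\Ac_t$ from a set $\mathbb A_t$ of tensors of norm at most $1$ and observes
\[
r_t=\langle\Ac_t,\Xc\rangle+\varepsilon_t .
\]
The noise is $1$-sub-Gaussian: given the past and $\Ac_t$, the mean of $e^{a\varepsilon_t}$ is at most $e^{a^2/2}$ for every real $a$. Maxima over action sets are taken to be attained. The regret is
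\[
R(T):=\sum_{t\in[T]}\Delta_t,\qquad
\Delta_t:=\max_{\Ac\in\mathbb A_t}\langle\Ac-\Ac_t,\Xc\rangle\le 2C .
\]

\subsection{The Low-rank Structure}
\begin{assumption}\label{aspt:rank}
The multi-linear rank of $\Xc$ is $(r,\dots,r)$. Thus $\Xc=\Gc\times_{n\in[N]}U_n$, where the columns of $U_n\in\Rb^{d\times r}$ are an orthonormal basis of the column space of $\Mc_n(\Xc)$.
\end{assumption}
In particular, $\|\Gc\|_F=\|\Xc\|_F\le C$.

\section{The TOFU Algorithm}
This section recalls \cite[Algorithm~1]{shi} without modification.

\subsection{Phase A: Estimating the Subspaces}
The first $T_1\ge1$ steps collect data for a tensor regression method. Its output is $\hat\Xc=\hat\Gc\times_{n\in[N]}\hat U_n$, where each $\hat U_n\in\Rb^{d\times r}$ has orthonormal columns.
\begin{assumption}\label{aspt:est}
The output satisfies $\|\hat\Xc-\Xc\|_F\le\eta$, where $\eta=\eta(T_1)$.
\end{assumption}

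\subsection{From Subspaces to Rotated Coordinates}
Each $\hat U_n$ is completed to an orthogonal matrix $[\hat U_n,\hat U_{n,\perp}]$, and the system tensor is rotated to
\[
\hat\Yc:=\Xc\times_{n\in[N]}[\hat U_n,\hat U_{n,\perp}]^\top .
\]
An entry has $k$ \emph{tails} if exactly $k$ of its $N$ indices exceed $r$. For an input $\rho\in[N]$, let $q$ be the number of entries with fewer than $\rho$ tails. The tails of such an entry lie within some set of $\rho-1$ modes, so
\begin{equation}\label{eqn:q}
q\le\tbinom{N}{\rho-1}d^{\rho-1}r^{N-\rho+1}.
\end{equation}
Let $\by\in\Rb^{d^N}$ list the entries of $\hat\Yc$ with these $q$ entries first, and let $\by_\perp$ consist of the remaining ones. Rotating and listing an action $\Ac$ in the same way gives a vector $\bb$. The rotation preserves inner products, so $\|\bb\|_2\le1$, $\|\by\|_2\le C$ and $\langle\bb,\by\rangle=\langle\Ac,\Xc\rangle$.

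\subsection{Phase B: Optimism with Weighted Regularization}
Phase B has parameters $\lambda$, $\lambda_\perp$, $C_\perp$ and $\delta\in(0,1)$. Let $\Lambda$ be diagonal, with $\lambda$ in its first $q$ positions and $\lambda_\perp$ in the others. For $t\ge T_1$, define
\begin{gather*}
V_t:=\Lambda+\sum_{T_1<\tau\le t}\bb_\tau\bb_\tau^\top,\qquad
\bar\by_t:=V_t^{-1}\sum_{T_1<\tau\le t}r_\tau\bb_\tau,\\
\gamma_t:=\log(\det V_t/\det\Lambda),\\
\sqrt{\beta_t}:=\sqrt{\gamma_t+2\log(1/\delta)}+\sqrt\lambda\,C+\sqrt{\lambda_\perp}\,C_\perp .
\end{gather*}
The confidence sets are $\Psi_{T_1}:=\{\bz:\|\bz\|_2\le C\}$ and
\[
\Psi_t:=\{\bz:\|\bz-\bar\by_t\|_{V_t}^2\le\beta_t\},\qquad t>T_1.
\]
At step $t>T_1$, the learner plays an available action $\bb_t$ that maximizes $\max_{\bz\in\Psi_{t-1}}\langle\bb_t,\bz\rangle$.

\section{Theoretical Analysis}
One more assumption from \cite{shi} is needed.
\begin{assumption}\label{aspt:sv}
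For every $n\in[N]$, all positive singular values of $\Mc_n(\Xc)$ are at least $\omega>0$.
\end{assumption}
The following is \cite[Theorem~1]{shi} with explicit constants. It is proved in Appendix~\ref{sec:proof}.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{aspt:rank}--\ref{aspt:sv} hold with $\eta\le\omega$. Run \alg{} with any $\rho\in[N]$ and
\[
\lambda=\frac1{C^2},\quad
\lambda_\perp=\frac{T}{q\log(1+T/\lambda)},\quad
C_\perp=2^{N/2}C\frac{\eta^\rho}{\omega^\rho},
\]
and put $\Gamma:=2q\log(1+T/\lambda)$. With probability at least $1-\delta$,
\begin{align}
R(T)\le{}&2C(T_1+1+\Gamma)+2\sqrt2\,C_\perp T\notag\\
&+2\sqrt{\Gamma T}\Big(1+\sqrt{\Gamma+2\log(1/\delta)}\Big).\label{eqn:explicit}
\end{align}
Consequently, by Eqn.~\eqref{eqn:q},
\begin{equation}\label{eqn:order}
R(T)\le\tilde O\big(CT_1+d^{\rho-1}r^{N-\rho+1}\sqrt T+C\eta^\rho\omega^{-\rho}T\big).
\end{equation}
\end{theorem}

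\begin{remark}\label{re:burnin}
The term $2C\Gamma$ in Eqn.~\eqref{eqn:explicit} is logarithmic in $T$ and is not displayed in Eqn.~\eqref{eqn:order}, the form stated in \cite{shi}. The second term of Eqn.~\eqref{eqn:order} absorbs it if $C$ is regarded as a constant, and does so uniformly in $C$ once $T\ge C^2$. The first term absorbs it if $T_1\ge q$. Any proof needs some such convention: Appendix~\ref{sec:discussion} shows that Eqn.~\eqref{eqn:order} cannot hold uniformly over all $C$ and $T$.
\end{remark}

The two regression methods considered in \cite[Examples~1 and~2]{shi} have $\eta^2=K/T_1$, with $K$ of order $d^N(dr+r^N)$. For such rates, \cite[Corollary~1]{shi} is recovered.

\begin{corollary}\label{col:upper}
Let Assumptions~\ref{aspt:rank} and~\ref{aspt:sv} hold. Suppose that for each $T_1>\iota$, Assumption~\ref{aspt:est} holds with $\eta^2=K/T_1$ with probability at least $1-\delta_1$. Take $\rho=3$, and let $T_1$ be the least integer exceeding
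\[
\max\big\{\iota,\ K/\omega^2,\ (K/\omega^2)^{3/5}T^{2/5}\big\}.
\]
Then $R(T)\le\tilde O(CT_1+d^2r^{N-2}\sqrt T)$ with probability at least $1-\delta-\delta_1$.
\end{corollary}

\section{Conclusions}
This work gave a short and complete proof of the regret bound of \alg{}. The low-rank structure enters once, through a rescaling that bounds $\|\by\|_\Lambda$. A Gaussian integral converts this bound into valid confidence sets. The regret of each step is then charged to the increment of a log-determinant, whose total is bounded by Hadamard's inequality.

\begin{thebibliography}{99}
\bibitem{dani} V.~Dani, T.~P. Hayes, and S.~M. Kakade, ``Stochastic linear optimization under bandit feedback,'' in \emph{COLT}, 2008.
\bibitem{abbasi} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari, ``Improved algorithms for linear stochastic bandits,'' in \emph{NeurIPS}, 2011.
\bibitem{shi} C.~Shi, C.~Shen, and N.~D. Sidiropoulos, ``On high-dimensional and low-rank tensor bandits,'' arXiv:2305.03884, 2023.
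\bibitem{jun} K.-S. Jun, R.~Willett, S.~Wright, and R.~Nowak, ``Bilinear bandits with low-rank structure,'' in \emph{ICML}, 2019.
\bibitem{valko} M.~Valko, R.~Munos, B.~Kveton, and T.~Koc\'ak, ``Spectral bandits for smooth graph functions,'' in \emph{ICML}, 2014.
\bibitem{flynn} H.~Flynn, D.~Reeb, M.~Kandemir, and J.~Peters, ``Improved algorithms for stochastic linear bandits using tail bounds for martingale mixtures,'' arXiv:2309.14298, 2023.
\bibitem{kirschner} J.~Kirschner, A.~Krause, M.~Meziu, and M.~Mutn\'y, ``Confidence estimation via sequential likelihood mixing,'' arXiv:2502.14689, 2025.
\bibitem{kocak} T.~Koc\'ak, R.~Munos, B.~Kveton, S.~Agrawal, and M.~Valko, ``Spectral bandits,'' \emph{J. Mach. Learn. Res.}, vol.~21, 2020.
\bibitem{gales} S.~Gales, S.~Sethuraman, and K.-S. Jun, ``Norm-agnostic linear bandits,'' arXiv:2205.01257, 2022.
\bibitem{waudby} I.~Waudby-Smith and A.~Ramdas, ``Confidence sequences for sampling without replacement,'' in \emph{NeurIPS}, 2020.
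\bibitem{neiswanger} W.~Neiswanger and A.~Ramdas, ``Uncertainty quantification using martingales for misspecified Gaussian processes,'' in \emph{ALT}, 2021.
\bibitem{zhu} Y.~Zhu, J.~C. Duchi, and B.~Van~Roy, ``Prior diffusiveness and regret in the linear-Gaussian bandit,'' arXiv:2601.02022, 2026.
\bibitem{cover} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.
\bibitem{vakili} S.~Vakili, K.~Khezeli, and V.~Picheny, ``On information gain and regret bounds in Gaussian process bandits,'' in \emph{AISTATS}, 2021.
\bibitem{zhou} J.~Zhou, B.~Hao, Z.~Wen, J.~Zhang, and W.~W. Sun, ``Stochastic low-rank tensor bandits for multi-dimensional online decision making,'' arXiv:2007.15788, 2020.
\bibitem{yi} Q.~Yi, Y.~Yang, S.~Tang, J.~Liu, and Y.~Wang, ``Efficient generalized low-rank tensor contextual bandits,'' arXiv:2311.01771, 2023.
\bibitem{li} J.~Li, Y.~Yang, Y.~Wang, and S.~Tang, ``A unified regularization approach to high-dimensional generalized tensor bandits,'' arXiv:2501.10722, 2025.
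\bibitem{liu} Z.~Liu, Y.~Kang, and T.~C.~M. Lee, ``Low-rank single-index bandits with unknown links: From matrices to tensors,'' arXiv:2609.33025, 2026.
\bibitem{wedin} P.-\AA. Wedin, ``Perturbation bounds in connection with singular value decomposition,'' \emph{BIT}, vol.~12, pp. 99--111, 1972.
\bibitem{ville} J.~Ville, \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.
\end{thebibliography}

\appendices

\section{Related Works}\label{sec:related}
\noindent\textbf{Linear bandits.} Combining optimism with a telescoping log-determinant is the standard scheme of \cite{dani,abbasi}, and it is retained here. Lemma~\ref{lem:mix} is not new. It is the prior--posterior ratio argument of \cite{waudby,neiswanger}, a form of Robbins' method of mixtures, and it appears for linear regression in \cite{flynn,kirschner}. An additive dependence on the parameter norm is obtained in \cite{gales} by counting the steps with large uncertainty, and in \cite{zhu} by a two-case potential lemma. Eqn.~\eqref{eqn:average} serves the same purpose without cases.

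\noindent\textbf{Spectral and matrix bandits.} The rotation and LowOFUL are due to \cite{jun}, which builds on the weighted regularizer of \cite{valko}. The bound in Eqn.~\eqref{eqn:hadamard}, with its split into two groups of coordinates, also comes from these works. There it rests on showing that determinant-maximizing actions are axis-aligned; see \cite[Section~6.3]{kocak}. Using Hadamard's inequality instead is the textbook step for parallel Gaussian channels \cite{cover}. A related bound is proved by projection in \cite{vakili}.

\noindent\textbf{Tensor bandits.} One-hot actions are studied in \cite{zhou}. The algorithm and theorem treated here, and the idea of constraining all entries with at least $\rho$ tails, belong to \cite{shi}. Later works \cite{yi,li,liu} concern other rank notions, reward models or algorithms. The one-mode estimate within Eqn.~\eqref{eqn:onemode} is a Wedin-type bound \cite{wedin}, as is \cite[Lemma~1]{shi}. The rescaling is Chernoff's exponential weighting applied to the number of tails. We are not aware of an earlier use of it for this purpose, or of another proof of Theorem~\ref{thm:upper}.

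\section{Upper Bound Analysis: Proof of Theorem~\ref{thm:upper}}\label{sec:proof}
Two classical facts are used. By Ville's inequality \cite{ville}, a nonnegative supermartingale that starts at a constant $m>0$ ever exceeds $m/\delta$ with probability at most $\delta$. By Hadamard's inequality \cite{cover}, the determinant of a positive definite matrix is at most the product of its diagonal entries.

\begin{lemma}\label{lem:stretch}
Under the assumptions of Theorem~\ref{thm:upper}, $\|\by_\perp\|_2\le C_\perp$. Hence $\|\by\|_\Lambda^2\le\lambda C^2+\lambda_\perp C_\perp^2$.
\end{lemma}
\begin{proof}
Assume $\eta>0$; the case $\eta=0$ follows by a limit. Let $s:=\omega/\eta\ge1$ and $D_n:=[\hat U_n,\,s\hat U_{n,\perp}]^\top$. By Assumption~\ref{aspt:sv}, every unit vector $\bu$ in the column space of $U_n$ equals $\Mc_n(\Xc)\bv$ for some $\|\bv\|_2\le1/\omega$. Since $\hat U_{n,\perp}^\top\Mc_n(\hat\Xc)=0$,
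\begin{align}
\|D_n\bu\|_2^2&=\|\hat U_n^\top\bu\|_2^2+s^2\|\hat U_{n,\perp}^\top\Mc_n(\Xc-\hat\Xc)\bv\|_2^2\notag\\
&\le1+s^2\eta^2/\omega^2=2.\label{eqn:onemode}
\end{align}
Thus $\|D_nU_n\|_2\le\sqrt2$. The tensor $\Xc\times_{n\in[N]}D_n$ is $\hat\Yc$ with each $k$-tail entry multiplied by $s^k$, so Eqn.~\eqref{eqn:mode} gives
\[
s^\rho\|\by_\perp\|_2\le\|\Gc\times_{n\in[N]}(D_nU_n)\|_F\le2^{N/2}C.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:mix}
With probability at least $1-\delta$, for all $t\ge T_1$,
\[
\|\by-\bar\by_t\|_{V_t}^2\le\|\by\|_\Lambda^2+\gamma_t+2\log(1/\delta).
\]
\end{lemma}
\begin{proof}
Condition on Phase A, which fixes $\by$. The quadratic
\[
F_t(\bz):=\|\bz\|_\Lambda^2+\sum\nolimits_{T_1<\tau\le t}(r_\tau-\langle\bb_\tau,\bz\rangle)^2
\]
equals $F_t(\bar\by_t)+\|\bz-\bar\by_t\|_{V_t}^2$. Integrating over $\Rb^{d^N}$,
\[
M_t:=\int e^{\frac12(F_t(\by)-F_t(\bz))}\,\mathrm d\bz
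=\frac{(2\pi)^{d^N/2}}{\sqrt{\det V_t}}\,e^{\frac12\|\by-\bar\by_t\|_{V_t}^2}.
\]
Step $t$ multiplies the integrand by $e^{a\varepsilon_t-a^2/2}$ with $a=\langle\bb_t,\bz-\by\rangle$, a factor of conditional mean at most $1$. By Tonelli's theorem, $M_t$ is therefore a nonnegative supermartingale. With probability at least $1-\delta$, Ville's inequality gives $M_t\le M_{T_1}/\delta$ for all $t$. As $V_{T_1}=\Lambda$ and $\bar\by_{T_1}=0$, taking logarithms proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Assume $T>T_1$, as otherwise $\Delta_t\le 2C$ suffices. The numbers $m_i:=\sum_{t>T_1}b_{t,i}^2$ sum to at most $T$, so
\begin{equation}\label{eqn:hadamard}
\gamma_T\overset{(a)}{\le}\sum_i\log\Big(1+\frac{m_i}{\Lambda_{ii}}\Big)
\overset{(b)}{\le}q\log\Big(1+\frac T\lambda\Big)+\frac T{\lambda_\perp}=\Gamma,
\end{equation}
where (a) is Hadamard's inequality and (b) uses $\log(1+x)\le x$ for $i>q$. Let $w_t:=\|\bb_t\|_{V_{t-1}^{-1}}$. The rank-one update gives $\det V_t=(1+w_t^2)\det V_{t-1}$, so
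\begin{equation}\label{eqn:increment}
g_t:=\gamma_t-\gamma_{t-1}=\log(1+w_t^2)\ge\frac{w_t^2}{1+w_t^2}.
\end{equation}
In particular, $\gamma_t$ and $\beta_t$ are nondecreasing.

Work on the event of Lemma~\ref{lem:mix} and let $t\ge T_1+2$. The two lemmas give $\by\in\Psi_{t-1}$. If $\bz_t\in\Psi_{t-1}$ maximizes $\langle\bb_t,\cdot\rangle$, then no available action has mean reward above $\langle\bb_t,\bz_t\rangle$. Hence
\[
\Delta_t\le\langle\bb_t,\bz_t-\by\rangle\le w_t\|\bz_t-\by\|_{V_{t-1}}\le2\sqrt{\beta_T}\,w_t .
\]
Average this bound and $\Delta_t\le2C$ with weights $1$ and $w_t^2$. By Eqn.~\eqref{eqn:increment},
\begin{equation}\label{eqn:average}
\Delta_t\le\frac{2\sqrt{\beta_T}\,w_t+2Cw_t^2}{1+w_t^2}\le2\sqrt{\beta_Tg_t}+2Cg_t .
\end{equation}
The first $T_1+1$ steps cost at most $2C$ each, and $\sum_tg_t\le\Gamma$ by Eqn.~\eqref{eqn:hadamard}. The Cauchy--Schwarz inequality then yields
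\[
R(T)\le2C(T_1+1)+2\sqrt{\beta_T\Gamma T}+2C\Gamma .
\]
Finally, $\sqrt\lambda\,C=1$ and $\lambda_\perp=2T/\Gamma$, so
\[
\sqrt{\beta_T}\le\sqrt{\Gamma+2\log(1/\delta)}+1+\sqrt{2T/\Gamma}\,C_\perp .
\]
Substitution gives Eqn.~\eqref{eqn:explicit}.
\end{proof}

\section{Upper Bound Analysis: Proof of Corollary~\ref{col:upper}}
\begin{proof}
Lemma~\ref{lem:mix} does not use Assumption~\ref{aspt:est}, so both hold with probability at least $1-\delta-\delta_1$. The choice of $T_1$ gives $\eta\le\omega$ and $(\eta/\omega)^3T=(K/\omega^2)^{3/2}T\,T_1^{-3/2}\le T_1$. Thus Eqn.~\eqref{eqn:order} applies, and its third term is at most its first.
\end{proof}

\section{Discussion}\label{sec:discussion}
\noindent\textbf{The lower-order term is necessary.} The following example, modeled on \cite[Appendix~A]{gales}, supports Remark~\ref{re:burnin}. Take $N=3$, $r=1$ and $\rho=2$, so that $q=3d-2$. Let $C=\omega=T=q$ and $T_1=1$, let the noise be zero, and let $\Xc$ have the single nonzero entry $\Xc_{1,1,1}=C$. Phase A observes this entry and returns $\hat\Xc=\Xc$. Thus $\eta=0$ and, with the identity as rotation, $\by=C\be_1$, where $\be_i$ is the $i$-th coordinate vector.

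At steps $t=2,\dots,q$, offer the actions $\be_1/2$ and $\be_t$. As long as $\be_1/2$ has not been played, $\Psi_{t-1}$ is centered at $0$ and is symmetric under exchanging coordinates $1$ and $t$. Hence \alg{} always selects $\be_t$, and its regret is at least $C(q-1)/2=\Theta(d^2)$. The expression inside $\tilde O(\cdot)$ in Eqn.~\eqref{eqn:order} is only $\Theta(d^{3/2})$. So the term $2C\Gamma$ in Eqn.~\eqref{eqn:explicit} is tight up to a logarithmic factor.

\noindent\textbf{Weaker inputs.} Lemma~\ref{lem:stretch} uses Assumption~\ref{aspt:est} only through the spectral bounds $\|\Mc_n(\hat\Xc-\Xc)\|_2\le\eta$. The proof of Eqn.~\eqref{eqn:explicit} also applies verbatim to unequal mode lengths and ranks, with $q$ still counting the entries that have fewer than $\rho$ tails.

\end{document}
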